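# Waiting Needs Feedback: Age of Information in G/G/1/1 Systems with Dropping and IFR Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that observes departures can often lower its age of information by waiting after a short service. We ask whether a source without feedback can obtain any of this gain by timing its arrivals to a server that drops updates while busy. If the i.i.d. service times have increasing failure rate (IFR), it cannot. Every arrival process that is independent of the service times, renewal or not, has average age at least that of the zero-wait policy, and this bound is tight. For continuous IFR service times with squared coefficient of variation $c_S^2$, a limit $\lambda$ on the arrival rate adds $(1-c_S^2)/(4\lambda)+o(1/\lambda)$ to the minimum age as $\lambda\to\infty$, and periodic arrivals attain this. Conversely, if the zero-wait bound holds for all truncated residuals of a service time, then that service time is IFR. The bound can fail for service times with decreasing mean residual life.

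## I. Introduction

Keeping a link busy is not always the best way to keep information fresh. After a quick delivery, the next update carries little that is new, and it can pay to hold it back. A source can do this if it is told when each delivery occurs. Many sources are told nothing, and their only freedom is to choose their transmission times in advance.

The zero-wait policy, which submits a fresh update at each departure, was proposed in [1] as a lower bound on the age of information (AoI). The survey [2, Section III-B] also describes it as a lower bound for arrivals that are independent of the queue state, because every delivered update is as fresh as possible. This reason is not sufficient. With feedback, waiting can beat zero-wait [3], and it does so even for exponential and Erlang service times [4].

For a server that drops updates while busy, zero-wait is the limit of infinitely frequent arrivals [5], [6]. The result closest to ours is [7, Theorem 2]: among *Poisson* arrival processes, this limit is optimal if and only if the coefficient of variation of the service time is at most one. Soysal and Ulukus [8] found the average age for general i.i.d. interarrival times and brought aging properties of distributions into its analysis. In their example, the age decreases with the arrival rate under dropping, but not under preemption. In [9], they study the best interarrival distribution through an upper bound and through numerical comparisons. The distribution of the age is analyzed in [6] and [10]. None of these results proves the zero-wait bound for general arrivals.

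In this paper, we ask for which service times a source without feedback can beat zero-wait in the dropping model of [8]. We allow every arrival process that is independent of the service times. Such a source still has some control over the server. For example, it can pause until the server is almost surely idle, so that it knows when the next service starts, and then place a gap where waiting helps.

Our main result, Theorem 2, is that no such plan succeeds when the service times are IFR. To our knowledge, this is new even for i.i.d. interarrival times, where we prove it in distribution (Theorem 1). For IFR service times we then obtain the exact value of feedback (Corollary 1) and the first-order cost of a large but finite arrival rate (Theorem 3).

Theorem 4 shows that IFR is the largest class, among those closed under truncation and passage to residual times, on which the zero-wait bound holds. We end with a service time that has decreasing mean residual life (DMRL) and violates the bound. It is also a counterexample to [8, Theorem 2].

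## II. System Model

### A. Dropping without feedback

Fresh updates arrive at times $0=t_0<t_1<\cdots$, with $t_j\to\infty$. We call this sequence a *schedule*. It may be deterministic or random, but it is independent of the service times. The service times are i.i.d. copies of $S>0$, with cdf $F$ and $\bar F=1-F$.

The server is initially idle. An update that finds it busy is dropped, and any other update is *successful* and starts service. An update that arrives exactly at a departure is successful. Let $\tau_0=0<\tau_1<\cdots$ be the successful arrival times. The effective interarrival times are $G_n=\tau_{n+1}-\tau_n=S_n+W_n$, where $S_n$ is a service time and $W_n$ is the idle time after it.

The age $\Delta(t)$ is the time since the arrival of the last delivered update, with any finite initial value $\Delta(0)\ge0$. The average age is
$$\Delta=\liminf_{T\to\infty}\frac1T\,E\int_0^T\Delta(t)\,dt .$$
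For i.i.d. interarrival times, it is given by [8]
$$\Delta=\frac{E[G^2]}{2E[G]}+E[S]. \tag{1}$$
Zero-wait has $G=S$, so its age is
$$\Delta_{\rm ZW}=b+E[S],\qquad b=\frac{E[S^2]}{2E[S]} .$$
Subtracting this from (1) gives
$$\Delta-\Delta_{\rm ZW}=\frac{E[W(S-b)]+E[W^2]/2}{E[S]+E[W]}. \tag{2}$$
Thus a short idle time helps when it follows a service shorter than $b$. For arrivals with period $g$, we have $W=g\lceil S/g\rceil-S$.

We write $S_e$ for a random variable with density $\bar F(x)/E[S]$, so that $E[S_e]=b$. We define $G_e$ from $G$ in the same way.

### B. IFR service times

Let $L=\sup\{x:\bar F(x)>0\}\le\infty$, and note that $b<L$. The service time is IFR if $\Lambda=-\log\bar F$ is convex on $[0,L)$. Exponential, shifted exponential, Erlang, Rayleigh, uniform and deterministic times are IFR. We use the following standard facts about an IFR time with $E[S]=1$ [11].

**(F1)** The failure rate $h=\Lambda'$ is nondecreasing. The law of $S$ has density $h\bar F$ on $[0,L)$, and possibly an atom at $L$. The function
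$$q_y(x)=\bar F(x+y)/\bar F(x),\qquad 0\le x<L,\ y\ge0,$$
is nonincreasing in both $x$ and $y$.

**(F2)** If $\mathcal E$ is exponential with mean one and $\phi$ is convex, then $E[\phi(S)]\le E[\phi(\mathcal E)]$. In particular, $E[S^2]\le2$, $E[S^3]\le6$ and $b\le1$.

**(F3)** For all $x\ge0$, $\sum_{k\ge1}\Pr(S_1+\dots+S_k\le x)\le x$.

## III. G/G/1/1 with IFR Service Times

In all proofs of this section, we rescale time so that $E[S]=1$.

### A. I.i.d. interarrival times

**Theorem 1.** *Suppose that the service times are IFR and the interarrival times are i.i.d. with finite mean. Then the stationary age under dropping is stochastically at least as large as the stationary age under zero-wait.*

**Proof.** The stationary age is distributed as the sum of independent copies of $S$ and $G_e$ [10, Theorem 6]. Indeed, between two departures the age runs from $S_n$ to $G_n+S_{n+1}$, and in expectation the lower limit can be replaced by $S_{n+1}$. The same holds for zero-wait with $G=S$. It therefore suffices to compare $G_e$ with $S_e$.

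Let $Y$ be an interarrival time, let $U(dx)=\sum_{k\ge0}\Pr(t_k\in dx)$, and let $\psi$ be bounded and nondecreasing. The interval $[0,G_0)$ is the union of the intervals $[t_k,t_{k+1})$ with $t_k<S_0$. Splitting the integrals at the points $t_k$ gives
$$E\int_0^G\psi=\iint\psi(x+y)\,\bar F(x)\Pr(Y>y)\,U(dx)\,dy,$$
$$E\int_0^S\psi=\iint\psi(x+y)\,\bar F(x+y)\Pr(Y>y)\,U(dx)\,dy .$$
Let $X$ and $Z$ be independent, with laws proportional to $\bar F(x)U(dx)$ and $\Pr(Y>y)dy$. Dividing each identity by its version with $\psi=1$, we obtain
$$E[\psi(S_e)]=\frac{E[\psi(X+Z)\,q_Z(X)]}{E[q_Z(X)]}\le E[\psi(X+Z)]=E[\psi(G_e)].$$
The inequality follows from (F1) and Harris's inequality: a nondecreasing and a nonincreasing function of independent random variables have nonpositive covariance [12]. ∎

### B. Arbitrary arrivals

The proof above works because the state of the server at an arrival is independent of the next gap. A general schedule can correlate the two, so a different argument is needed.

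**Theorem 2.** *Suppose that the service times are IFR. Then, under dropping, every schedule and every $T>0$ satisfy*
$$E\int_0^T\Delta(t)\,dt\ \ge\ T\Delta_{\rm ZW}-8(E[S])^2. \tag{3}$$
*The infimum of the average age over all schedules equals $\Delta_{\rm ZW}$.*

**Proof.** By (2), the age of periodic arrivals tends to $\Delta_{\rm ZW}$ as the period tends to zero. It remains to prove (3). By conditioning, we may assume that the schedule is deterministic.

Let $t_0,\dots,t_{n-1}$ be the arrivals in $[0,T)$. Delete all later arrivals, and write $t_n=T$ for the endpoint. Let $p_i$ be the probability that arrival $i$ is successful, and let $\nu=\sum_{i<n}p_i\delta_{t_i}$. Successful arrivals are at least one service time apart, so (F3) gives
$$\nu([s,s+x])\le1+x. \tag{4}$$

Let $A(t)$ be the time since the last arrival, and $B(t)$ the time since the last successful arrival. Define
$$u(t)=\Pr(\text{busy at }t)=\sum_{t_i\le t}p_i\bar F(t-t_i),\qquad I(t)=1-u(t),$$
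$$z(t)=E[B(t)-b;\ \text{busy at }t]=\sum_{t_i\le t}p_i(t-t_i-b)\bar F(t-t_i),$$
$$J(t)=E[B(t)-b;\ \text{idle at }t].$$
Here and below, the sums run over $i<n$. We will bound
$$C(T)=\int_0^TE[B(t)-b]\,dt=\int_0^T(J+z)\,dt$$
from below, using the decomposition
$$J=Iz+\Gamma+IJ,\qquad \Gamma=uJ-Iz. \tag{5}$$
The first term integrates to a sum of squares, and the second is nonnegative. The third can be negative, but the same sum of squares pays for it.

*Step 1: the term $Iz$.* Let $N(t)=\nu((-\infty,t])$. With a single copy of $S$, define for all real $t$
$$\xi_t=N(t)-N(t-S)-S\,u(t),\qquad \sigma(t)=\sqrt{E[\xi_t^2]},$$
where $u(t)=0$ for $t<0$. Note that $E[\xi_t]=0$. We claim that
$$\int_0^\infty z\,dt=0,\qquad \int_0^\infty Iz\,dt=\frac12\int_0^\infty\sigma^2\,dt=:D. \tag{6}$$
The first identity holds because $\int_0^\infty(x-b)\bar F(x)dx=0$.

For the second, write $\xi_t=\sum_{t_i\le t}p_i\,\eta(t-t_i)$, where $\eta(x)=1\{S>x\}-S\bar F(x)$. Let $R(x)=\int_x^\infty\bar F$, so that $E[S;S>x]=x\bar F(x)+R(x)$. Fix $d\ge0$ and put $x'=x+d$. Since $E[S^2]=2b$,
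$$E[\eta(x)\eta(x')]=\bar F(x')+\frac{d}{dx}\big[R(x)R(x')\big]-(x+x'-2b)\bar F(x)\bar F(x')$$
for almost every $x\geq 0$. The first two terms integrate over $x\ge0$ to $R(d)-R(0)R(d)=0$. Summing over all pairs of arrivals with weights $p_ip_j$ gives $\int\sigma^2=-2\int uz$. As $\int z=0$, this proves (6).

*Step 2: the term $\Gamma$.* Let $t=t_j+y\in[t_j,t_{j+1})$. The server is busy at $t_j$, and its elapsed service time $X=B(t_j)$ satisfies
$$\Pr(X=t_j-t_i)=p_i\bar F(t_j-t_i),\qquad i\le j. \tag{7}$$
We have $u=E[q_y(X)]$, $z=E[(X+y-b)q_y(X)]$ and $J+z=E[X+y-b]$. By (F1),
$$\Gamma(t)=u(J+z)-z=\operatorname{Cov}\big(X,\,1-q_y(X)\big)\ge0. \tag{8}$$

*Step 3: the term $IJ$.* Again let $t\in[t_j,t_{j+1})$. If the server is idle at $t$, then $B(t)$ is the idle time so far plus the length of a service that ended in $(t_j,t]$. Therefore,
$$J(t)=\int_{t_j}^tI(s)\,ds+\sum_{i\le j}p_i\int_{(t_j-t_i,\ t-t_i]}(x-b)\,dF(x).$$
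Put $\chi(x)=(\Lambda(x)-\Lambda(b))\bar F(x)$ for $x<L$, and $\chi(x)=0$ for $x\geq L$. Convexity gives $(x-b)h(x)\ge\Lambda(x)-\Lambda(b)$, and a possible atom lies at $L>b$. Hence $(x-b)\,dF(x)\ge\chi(x)\,dx$ as measures, and
$$J(t)\ge\int_{t_j}^t\Big(I(s)+\sum_{t_i\le s}p_i\chi(s-t_i)\Big)ds. \tag{9}$$

To bound the sum, realize $S$ as $\inf\{x:\Lambda(x)\ge\mathcal E\}$, with $\Lambda=\infty$ on $[L,\infty)$. Then $\{S>x\}=\{\mathcal E>\Lambda(x)\}$. The variable $V=\mathcal E-1-\Lambda(b)$ has variance one and satisfies $E[V;S>x]=\chi(x)$. By Jensen's inequality,
$$E[VS]=\int_0^\infty\chi(x)\,dx=E[\Lambda(S_e)]-\Lambda(b)\ge0 .$$
Using $E[\xi_s]=0$ and the Cauchy–Schwarz inequality, we get
$$\sum_{t_i\le s}p_i\chi(s-t_i)=E[V\xi_s]+u(s)E[VS]\ge-\sigma(s). \tag{10}$$

Let $t^*=\min(t_j+b,t_{j+1})$, $M=\int_{t_j}^{t^*}I$ and $\Sigma=\int_{t_j}^{t^*}\sigma$. By (9) and (10), $J(t)\ge\int_{t_j}^tI-\Sigma$ on $[t_j,t^*)$. Consequently,
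$$\int_{t_j}^{t^*}IJ\,dt\ \ge\ \frac{M^2}2-M\Sigma\ \ge\ -\frac{\Sigma^2}2\ \ge\ -\frac b2\int_{t_j}^{t^*}\sigma^2\,dt .$$
On the rest of the gap, $B(t)\ge A(t)\ge b$, so $J\ge0$. Where $A(t)>2$, we have both $J\ge I$ and $I\ge1-\bar F(2)\ge1/2$. Summing over the gaps, with $|\cdot|$ denoting Lebesgue measure,
$$\int_0^TIJ\,dt\ge-bD+\tfrac14\big|\{t\in[0,T):A(t)>2\}\big|. \tag{11}$$

*Step 4: combining the terms.* By (5) and (6),
$$C(T)=D+\int_0^T(\Gamma+IJ)\,dt-\int_T^\infty(1+I)z\,dt .$$
By (4) and (F2), the last integral is at most
$$2\int_0^\infty x\bar F(x)\,\nu([T-x,T])\,dx\le E[S^2]+\tfrac23E[S^3]\le6 .$$
Together with (11), this gives
$$C(T)+6\ \ge\ (1-b)D+\int_0^T\Gamma\,dt+\tfrac14\big|\{t\in[0,T):A(t)>2\}\big|\ \ge\ 0. \tag{12}$$
The horizon was arbitrary, so $C\ge-6$ at every horizon.

Finally, we pass from $B(t)$ to the age. We have
$$\Delta(t)\ge B(t)+\sum_{k\ge1}G_{k-1}1\{\tau_k\le t<\tau_k+S_k\}.$$
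Here $S_k$ is independent of $(\tau_{k-1},\tau_k)$, and $\sum_{k\geq 1}G_{k-1}1\{\tau_k\le t\}=t-B(t)$. It follows that
$$\begin{aligned}E\int_0^T\Delta(t)\,dt&\ge\int_0^TE[B(t)]\,dt+\int_0^T\bar F(T-t)\,E[t-B(t)]\,dt\\&\ge T-b+\int_0^TF(T-t)\,E[B(t)]\,dt .\end{aligned}$$
With $T'=(T-S)^+$, the last integral equals $E[bT'+C(T')]$. Since $E[T']\ge T-1$ and $b\le1$,
$$E\int_0^T\Delta(t)\,dt\ge(1+b)T-2+E[C(T')]. \tag{13}$$
Now $C\ge-6$ yields (3). ∎

With feedback, no preemption and no constraint on waiting, the optimal policy has $G=\max(S,\beta)$, where $\beta>0$ solves $E[G^2]=2\beta E[G]$ [4, Theorem 4]. Its age is $\Delta_{\rm FB}=\beta+E[S]$. Theorem 2 shows that a source without feedback recovers no part of this gain.

**Corollary 1.** *For IFR service times under dropping, the infimum of the average age without feedback exceeds $\Delta_{\rm FB}$ by exactly*
$$\frac{E[((\beta-S)^+)^2]}{2E[S]} .$$
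*The ratio of the two ages is at most $2/(1+\beta_0)\approx1.052$, where $\beta_0>0$ solves $\beta_0^2=2e^{-\beta_0}$. Exponential service times attain this ratio.*

To see this, rewrite the equation for $\beta$ as $E[((S-\beta)^+)^2]=\beta^2$. Expanding $E[(S-\beta)^2]$ then gives $2(b-\beta)=E[((\beta-S)^+)^2]$, which is the first claim. By (F2), $\beta^2\le2e^{-\beta}$, so $\beta\le\beta_0$. Also by (F2), $b-\beta\le\phi(\beta)$, where $\phi(x)=\frac12E[((x-\mathcal E)^+)^2]$. Since $\phi$ is nonnegative and convex with $\phi(0)=0$, the ratio $\phi(x)/(1+x)$ is nondecreasing. Thus $(b-\beta)/(1+\beta)\le\phi(\beta_0)/(1+\beta_0)$, which is the value for exponential service.

### C. Arrivals with a limited rate

Let $n(T)$ be the number of arrivals in $[0,T)$. Let $\Delta^*(\lambda)$ be the infimum of the average age over all schedules with $\limsup_{T\to\infty} E[n(T)]/T\le\lambda$.

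**Theorem 3.** *Suppose that the service times are IFR, and let $\kappa=E[S-b;\,S<L]/E[S]$. Then, under dropping,*
$$\Delta^*(\lambda)=\Delta_{\rm ZW}+\frac{\kappa}{2\lambda}+o(1/\lambda),\qquad\lambda\to\infty, \tag{14}$$
*and periodic arrivals attain this expansion. If $S$ has no atom, then $\kappa=(1-c_S^2)/2$, where $c_S^2=\operatorname{Var}(S)/(E[S])^2$.*

**Proof.** Take the period $g=1/\lambda$ if $S$ has no atom, and $g=L/\lfloor\lambda L\rfloor$ otherwise, so that $W=0$ on the atom. By the Riemann–Lebesgue lemma for periodic functions,
$$\frac{E[W(S-b)]}{g}=\int_0^L\Big(\Big\lceil \frac xg\Big\rceil-\frac xg\Big)(x-b)h(x)\bar F(x)\,dx\to\frac\kappa2 .$$
With (2), this proves the upper bound.

Note that $\kappa=\operatorname{Cov}(S_e,h(S_e))\ge0$. If $\kappa=0$, the lower bound is Theorem 2. Otherwise, fix $0<\kappa'<\kappa$, and note that $1-b\ge\kappa>0$. We use the notation of the previous proof.

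*Claim.* There is an integer $r$, depending only on $F$ and $\kappa'$, such that for every deterministic schedule, every $T$ and every $t\in[0,T)$,
$$A(t)\le2\ \text{ and }\ \int_{t-r}^{t+r}\sigma^2\le\frac1r\quad\Longrightarrow\quad\Gamma(t)\ge\kappa'A(t). \tag{15}$$

Suppose instead that (15) fails for every $r$. Shift the $r$th counterexample so that $t=0$, and denote its quantities by $N_r,\sigma_r,X_r,\Gamma_r$ and $y_r=A(t)$. By (8), $y_r\in(0,2]$. Normalize $N_r(0)=0$. By (4) and Helly's theorem, $N_r$ converges pointwise along a subsequence to a nondecreasing function $N_\infty$.

Since $\kappa>0$, the density of $S$ is at least some $f_0>0$ on some interval $[x_1,x_2]$ of positive length. Thus $\sigma_r(s)^2/f_0$ is at least the squared $L^2[s-x_2,s-x_1]$ distance from $N_r$ to the affine functions. By bounded convergence and Fatou's lemma, this distance is zero for $N_\infty$ for almost every $s$. These windows overlap and $N_\infty$ is monotone, so $N_\infty(s)=\alpha s$ for a constant $\alpha$. As the limit is continuous, the convergence is locally uniform.

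By (4) and (7), $\Pr(X_r\ge x)\le2\sum_{i\ge0}\bar F(x+i)$, so the laws of $X_r$ are tight. By (7) and the convergence of $N_r$, they converge weakly to $\alpha\bar F(x)\,dx$. Hence $\alpha=1$, and $X_r$ converges in law to $S_e$. Moreover, $N_r(0)=N_r(-y_r)$ forces $y_r\to0$.

Put $h_r(x)=(1-q_{y_r}(x))/y_r$, and let a prime denote an independent copy. By (8),
$$\frac{\Gamma_r}{y_r}=\frac12E\big[(X_r-X_r')(h_r(X_r)-h_r(X_r'))\big].$$
The integrand is nonnegative. Also, $h_r(x_r)\to h(x)$ whenever $x_r\to x\in(0,L)$ and $h$ is continuous at $x$. Skorokhod's representation and Fatou's lemma give $\liminf\Gamma_r/y_r\ge\operatorname{Cov}(S_e,h(S_e))=\kappa$. This contradicts $\Gamma_r<\kappa'y_r$ and proves the claim.

Call $t\in[0,T)$ *good* if it satisfies both hypotheses in (15), and *bad* otherwise. By Markov's inequality, the second hypothesis fails on a set of measure at most $4r^2D$. With $c_0=(1-b)/(4r^2)\le1/4$, inequality (12) gives
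$$C(T)+6\ge c_0\,|\text{bad}|+\kappa'\int_{\rm good}A(t)\,dt .$$
For $\lambda\ge\kappa'/c_0$, the right side is at least
$$\kappa'\int_0^T\min\Big(A(t),\frac1\lambda\Big)dt\ \ge\ \kappa'\Big(\frac T\lambda-\frac{n(T)}{2\lambda^2}\Big).$$
Insert this bound in (13), use $n(T')\le n(T)$, and average over the schedule. Letting $T\to\infty$ gives $\Delta^*(\lambda)\ge\Delta_{\rm ZW}+\kappa'/(2\lambda)$. Since $\kappa'<\kappa$ was arbitrary, (14) follows. Without an atom, $\kappa=1-b=(1-c_S^2)/2$. ∎

For comparison, Poisson arrivals of rate $\lambda$ have the age [7]
$$\Delta_{\rm MG}=\frac1\lambda+\frac{\lambda E[S^2]}{2(1+\lambda E[S])}+E[S]=\Delta_{\rm ZW}+\frac{1-c_S^2}{2\lambda}+o(1/\lambda). \tag{16}$$
For continuous IFR service times with $c_S^2<1$, their excess age is therefore asymptotically twice the minimum.

As an example, let $S$ be uniform on $(0,1)$. Then $\Delta_{\rm FB}\approx0.822$, while no schedule goes below $\Delta_{\rm ZW}=5/6$. Periodic arrivals with integer rate $\lambda$ give exactly $5/6+1/(6\lambda)$, in agreement with (14).

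## IV. G/G/1/1 with Non-IFR Service Times

For $a\ge0$ with $\bar F(a)>0$ and $0<\ell<\infty$, let $S_{a,\ell}$ have the law of $\min(S-a,\ell)$ given $S>a$. We call it a *truncated residual* of $S$.

**Theorem 4.** *For any positive random variable $S$, the following are equivalent.*

1. *$S$ is IFR.*
2. *Whenever the service time is a truncated residual of $S$, every schedule has $\Delta\ge\Delta_{\rm ZW}$ under dropping.*
3. *Whenever the service time is a truncated residual of $S$, arrivals with any constant period have $\Delta\ge\Delta_{\rm ZW}$ under dropping.*

**Proof.** Truncated residuals of an IFR time are IFR, so statement 1 implies statement 2 by Theorem 2. Statement 3 is a special case of statement 2. We now suppose that $S$ is not IFR and show that statement 3 fails. Below, $b$ refers to $S_{a,\ell}$.

First, suppose that $S$ has an atom at some $x_0<L$, and let $p=\bar F(x_0)/\Pr(S\ge x_0)\in(0,1)$. Take $a=x_0-\ell^2$ and let $\ell\to0$. Then $S_{a,\ell}$ equals $\ell^2$ with probability tending to $1-p$, and equals $\ell$ with probability tending to $p$. Hence $b/\ell\to1/2$. With period $\ell/2$, however,
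$$\frac{E[G^2]}{2\ell E[G]}\to\frac{1+3p}{4(1+p)}<\frac12,$$
so statement 3 fails for small $\ell$.

If there is no such atom, then $\Lambda$ is continuous and not convex on $[0,L)$. Convexity is a local property, so $\Lambda$ exceeds one of its chords somewhere on an arbitrarily short interval. By shrinking such an interval, we find $[a,a+\ell]\subset[0,L)$ such that $\Lambda$ lies strictly above its chord in the interior and $p=\bar F(a+\ell)/\bar F(a)>1/2$. Thus
$$p\le H(x)<H_0(x),\qquad 0<x<\ell,$$
where $H(x)=\bar F(a+x)/\bar F(a)$ and $H_0(x)=p^{x/\ell}$.

Let $m=\int_0^\ell H$ and $m_0=\int_0^\ell H_0$. Then
$$m\,E[S_{a,\ell}-b;\ S_{a,\ell}<\ell]=m^2-p\ell m-(1-p)\int_0^\ell xH(x)\,dx=:Q(H).$$
We have $Q(H_0)=0$, because the density $-H_0'$ is proportional to $H_0$. Since $m,m_0\ge p\ell$ and $p>1/2$,
$$Q(H_0)-Q(H)=\int_0^\ell(H_0-H)(x)\,\big(m+m_0-p\ell-(1-p)x\big)\,dx>0 .$$
Therefore $Q(H)<0$.

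Now take the period $\ell/n$. Then $W=\ell\omega_n/n$, where $\omega_n=\lceil nS_{a,\ell}/\ell\rceil-nS_{a,\ell}/\ell$. On the atom at $\ell$, we have $\omega_n=0$. Elsewhere $S_{a,\ell}/\ell$ is almost surely irrational, so the Cesàro means of $\omega_n$ tend to $1/2$ by Weyl's equidistribution theorem. By bounded convergence, the Cesàro means of $E[\omega_n(S_{a,\ell}-b)]$ tend to $Q(H)/(2m)<0$. For infinitely many $n$, the numerator of (2) is thus at most
$$\frac{\ell\,Q(H)}{4mn}+\frac{\ell^2}{2n^2},$$
which is negative when $n$ is large. ∎

The weaker aging properties used in [8] do not suffice for Theorem 2. Let $S$ have density one on $(0,1/2)$ and an atom of mass $1/2$ at $1$. Its mean residual life is $\frac{1-x}{2}+\frac1{8(1-x)}$ for $x\le1/2$, and $1-x$ for $1/2\le x<1$. Hence $S$ is DMRL, and therefore also new better than used in expectation (NBUE). Here $E[S]=5/8$ and $b=13/30$. With period $1/2$, $G$ is equally likely to be $1/2$ or $1$, and
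$$\Delta=\frac{125}{120}<\frac{127}{120}=\Delta_{\rm ZW}.$$

The same service time contradicts [8, Theorem 2], which asserts that $\Delta\le\Delta_{\rm MG}$ for DMRL interarrival times and NBUE service times. Deterministic interarrival times are DMRL. As the period increases to $1/20$, the law of $G$ tends to the one with mass $1/20$ at each of $1/20,\dots,10/20$ and mass $1/2$ at $21/20$. By (1) and (16),
$$\Delta-E[S]\to\frac{959}{2120}>0.452,\qquad \Delta_{\rm MG}-E[S]\to\frac{731}{1620}<0.452 .$$
The proof in [8] replaces $S_n+W_n$ by $W_n+S_{n+1}$, which ignores the correlation between $S_n$ and $W_n$. The later statement [9, Theorem 5] assumes log-concave service times, and this example does not apply to it.

## V. Conclusions

For a dropping server with IFR service times, the gain from waiting is available only with feedback. Without feedback, the infimum of the average age is the zero-wait age, and periodic arrivals approach it at the best first-order cost in the arrival rate. Requiring the zero-wait bound for all truncated residuals characterizes the IFR property. We have not determined the optimal schedule for non-IFR service times, or whether IFR service times restore the Poisson upper bound of [8].

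## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *IEEE INFOCOM*, 2012.

[2] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021. arXiv:2007.08564.

[3] R. D. Yates, "Lazy is timely: Status updates by an energy harvesting source," in *IEEE ISIT*, 2015.

[4] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, 2017. arXiv:1601.02284.

[5] M. Costa, M. Codreanu, and A. Ephremides, "On the age of information in status update systems with packet management," *IEEE Trans. Inf. Theory*, 2016. arXiv:1506.08637.

[6] J. P. Champati, H. Al-Zubaidy, and J. Gross, "On the distribution of AoI for the GI/GI/1/1 and GI/GI/1/2* systems: Exact expressions and bounds," in *IEEE INFOCOM*, 2019. arXiv:1905.04068.

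[7] E. Najm, R. D. Yates, and E. Soljanin, "Status updates through M/G/1/1 queues with HARQ," in *IEEE ISIT*, 2017. arXiv:1704.03937.

[8] A. Soysal and S. Ulukus, "Age of information in G/G/1/1 systems," arXiv:1805.12586, version of May 2018.

[9] A. Soysal and S. Ulukus, "Age of information in G/G/1/1 systems: Age expressions, bounds, special cases, and optimization," arXiv:1905.13743, 2019.

[10] G. Kesidis, T. Konstantopoulos, and M. A. Zazanis, "The distribution of age-of-information performance measures for message processing systems," *Queueing Systems*, 2020. arXiv:1904.05924.

[11] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[12] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Ann. Math. Statist.*, 1967.
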